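# Matched Difference-in-Differences with Time-Varying Covariates and Arbitrarily Many Adoption Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched difference-in-differences estimators compare each treated cohort with units that remain untreated. They can be inconsistent when adoption responds to covariates or outcomes that evolve over time. We study *relay matching*: a unit is matched, when it adopts, to not-yet-treated units with similar current covariates, and a match that later adopts is continued by its own matches. We assume sequential parallel trends, bounded cumulative adoption odds, moment and nondegeneracy conditions, and untreated trends that are $\beta$-Hölder functions of $q$ bounded matching variables. We prove that the estimator, net of an explicit matching bias, is root-$n$ normal and has a consistent standard error, uniformly in the number of periods. This holds with one match per unit, for arbitrary covariate dynamics, and even when every cohort is a single unit. With local polynomial weights and densities bounded above and below on convex supports, the bias is negligible for $\beta>q/2$, the same threshold as with two periods. For a fixed number of periods, we also give conditions for semiparametric efficiency and identify the scalar score that replaces the propensity score.

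## 1 Introduction

Liu and Vazquez-Bare (2026) show that a two-way fixed effects regression on a matched sample is inconsistent under staggered adoption, because the treated cohorts are never matched to one another. Their remedy compares each cohort with units that stay untreated throughout the comparison. Their theory has a fixed number of large cohorts and covariates measured before anyone is treated.

In many applications, adoption responds to recent events. Workers are displaced after their firms decline, and hospitals merge after bad years. Researchers then match on variables measured just before adoption, and face a dilemma. Controls that adopt later are contaminated by their own treatment effects. Controls that do not adopt later are selected on the shocks that followed the match (Fredriksson and Johansson, 2008).

We avoid both problems by matching the cohorts to one another. An adopter's untreated path follows that of its match. If the match adopts, the path continues with the match's own match, chosen at that later date on the covariates then current. The resulting chains merge and change their notion of proximity every period. They may also depend on outcomes used in earlier comparisons, so one cannot treat the matches as fixed. We obtain three results.

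First, the number of periods does not affect the rate of convergence. Theorems 1 and 2 give a central limit theorem and a consistent variance estimator, uniformly in the number of periods $T$, which may exceed the sample size $n$. The main conditions are that the matching variables determine expected untreated trends and that cumulative adoption odds are bounded. The adoption probabilities need not be smooth or related across periods, and they are never estimated. Under a standard density condition, local polynomial weights make the matching bias negligible when $\beta>q/2$.

Second, for fixed $T$, continuously distributed covariates and a diverging number of matches, relay matching on the full covariate history attains the semiparametric efficiency bound, net of the same bias (Theorem 3).

Third, the balancing theorem of Rosenbaum and Rubin (1983) has a dynamic counterpart. For cohort, calendar-time and overall effects, there is one scalar per period that the matching variables must determine for the relay estimand to be correct for every outcome, and this is also sufficient. That scalar is generally not the current probability of adoption. For fixed $T$ and known adoption probabilities, matching on it is root-$n$ normal under Lipschitz and density conditions, whatever the dimension of the history (Theorem 4).

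Our identifying assumption is the time-varying parallel trends condition of Shahn et al. (2022); see also Renson et al. (2023) and Dukes et al. (2026). The cross-fitted inference of Shahn et al. fixes $T$, models the effects parametrically, and requires consistent estimates of the treatment probabilities in every period. The backward recursion we use is that of Robins (1994), and a version appears in Cellini, Ferreira and Rothstein (2010).

Passing a unit's weight to similar units that remain under observation is also an existing idea. It underlies the redistribution algorithms of Efron (1967) and Malani (1995). Lechner (2004) proposes sequential matching on vectors of propensity scores. Giegrich, Oomen and Reisinger (2023) prove consistency of chained nearest neighbors for a fixed horizon and a diverging number of neighbors. Our contribution is the distribution theory, its uniformity in $T$, and the scalar score.

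Matching at the adoption date is studied by Li, Propert and Rosenbaum (2001), Lu (2005), Glazer and Pimentel (2023), and Imai, Kim and Wang (2023), whose inference conditions on the matching weights. The preprint arXiv:2511.23208 builds nested strata in reverse time for design-based inference. We instead account for the sampling variation of the matches and for their inexactness.

Finally, we build on cross-sectional matching theory. The decomposition and the use of martingales follow Abadie and Imbens (2006, 2012), and Chen and Han (2024) prove concentration of the variance. Convergence of matching weights to density ratios is due to Lin, Ding and Han (2023). Polynomial matching weights are due to Holzmann and Meister (2024).

Section 2 states the assumptions and Section 3 defines the estimator. Section 4 treats inference and efficiency, and Section 5 treats score matching. Section 6 concludes. Proofs are in the appendices.

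## 2 Setup and Identification

We observe units $i=1,\dots,n$ in periods $t=1,\dots,T$. Unit $i$ adopts an absorbing treatment at $t_i^*\in\{2,\dots,T,\infty\}$. Its outcome is $Y_{it}$, its untreated potential outcome is $Y_{it}(0)$, and $\tau_{it}=Y_{it}-Y_{it}(0)$. A unit is *at risk* at $s$ if $t_i^*\ge s$, and it *survives* $s$ if $t_i^*>s$.

Covariates $L_{is}$, of any dimension, are recorded for units at risk just before the period-$s$ decision. They may include lagged outcomes. Each unit also carries an independent uniform variable $\upsilon_i$, used to break ties. Let $\mathcal H_{is}$ be the $\sigma$-field generated by $\upsilon_i$ and by the unit's covariates and adoption decisions through period $s$. Let $\mathcal H_{is-}$ omit the period-$s$ decision. The matching variable $X_{is}\in[0,1]^{q_s}$, with $q_s\le q$, is a function of $L_{i2},\dots,L_{is}$.

Fix nonrandom weights $\lambda_{su}\ge0$ with $\sum_u\lambda_{su}\le1$ and $\lambda_{su}=0$ for $u<s$. Dropping the outcome-period index $u$ denotes a vector in $\mathbb R^T$, and $\lambda_\infty=0$. The parameter of interest is
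$$\tau=\frac1\pi\,\mathbb E[\lambda_{t_i^*}'\tau_i],\qquad \pi=\mathbb E[\ell_i],\qquad \ell_i=\sum_u\lambda_{t_i^*u}.$$
This covers cohort-specific, calendar-time, event-study and overall average effects on the treated. Throughout, $K\ge1$ and $\beta>0$ are fixed constants.

**Assumption 1 (Sampling and no anticipation).** Units are independent and identically distributed, outcomes are integrable, and $Y_{it}=Y_{it}(0)$ for $t<t_i^*$.

**Assumption 2 (Sequential parallel trends).** For $2\le s\le u\le T$ there is an $\mathcal H_{is-}$-measurable $m_{isu}$ such that
$$\mathbb E[Y_{iu}(0)-Y_{i,s-1}(0)\mid\mathcal H_{is}]=m_{isu}\quad\text{on }\{t_i^*\ge s\}.$$

**Assumption 3 (Sufficient matching variables).** Each $m_{isu}$ is a function of $X_{is}$.

Assumption 2 compares those who adopt at $s$ with those who survive $s$. Later adoption may depend on what happens after $s$. Assumptions 2 and 3 both follow from the conditional parallel trends assumption of Liu and Vazquez-Bare when $L_{is}=X_{is}=X_i$.

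**Assumption 4 (Overlap).** There are constants $\bar h_s<1$ such that
$$h_{is}:=\mathbb P[t_i^*=s\mid\mathcal H_{is-}]\le\bar h_s,\qquad\sum_{s=2}^T\frac{\bar h_s}{1-\bar h_s}\le K.$$

This implies $\mathbb P[t_i^*=\infty]\ge e^{-K}$. No lower bound is placed on the size of any cohort.

Working backward from $s=T$, define for $u\ge s$
$$\mu_{su}(x)=\mathbb E[\tilde Y_{iu}-Y_{i,s-1}\mid X_{is}=x,\ t_i^*>s],\qquad
\tilde Y_{iu}=\begin{cases}Y_{iu},&u<t_i^*,\\ Y_{i,t_i^*-1}+\mu_{t_i^*u}(X_{it_i^*}),&u\ge t_i^*.\end{cases}\tag{1}$$
Set $\mu_{su}=m_{isu}=0$ for $u<s$. The recursion is well defined because, by Assumption 4, the law of $X_{is}$ among adopters at $s$ has a bounded density with respect to its law among survivors. Define
$$\tau^X=\frac1\pi\,\mathbb E[\lambda_{t_i^*}'(Y_i-\tilde Y_i)],\qquad g_i=\lambda_{t_i^*}'(Y_i-\tilde Y_i)-\tau^X\ell_i,$$
$$\varepsilon_{isu}=\mathbb 1(t_i^*>s,\ u\ge s)\,\{\tilde Y_{iu}-Y_{i,s-1}-\mu_{su}(X_{is})\}.$$
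The next lemma is a version of the identification result of Shahn et al. (2022).

**Lemma 1.** Under Assumptions 1–4, $\mu_{su}(X_{is})=m_{isu}$ for units at risk, $\mathbb E[\varepsilon_{is}\mid\mathcal H_{is}]=0$, and $\tau^X=\tau$.

**Remark 1 (Fixed comparison groups fail).** Let $T=3$, $Y_{i1}=0$ and $Y_{i2}(0)=Y_{i3}(0)=\xi_i$, a fair random sign. Let the effect be a constant $\tau$. Half of the units adopt in period 2, independently of $\xi_i$. The others adopt in period 3 with probability $3/4$ if $\xi_i=-1$ and $1/4$ otherwise. Assumptions 1–4 hold with $L_{i3}=Y_{i2}$ and $m_{isu}=0$. For the first cohort in period 3, comparison with the never-treated converges to $\tau-1/2$. Comparison with all survivors of period 2 converges to $\tau/2$.

## 3 Relay Matching Estimation

Suppose that unit $i$ adopts at $s$. Let $\mathcal J(i)$ contain the $M$ survivors of $s$ that are closest in $\|X_{js}-X_{is}\|$, with ties broken by $|\upsilon_j-\upsilon_i|$. Matching is with replacement. We consider two choices of weights $a_{ij}$, both zero outside $\mathcal J(i)$.

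* *Equal weights* are $a_{ij}=1/M$.
* *Polynomial weights* are those of the least squares polynomial of degree $\lceil\beta\rceil-1$, fitted on $\mathcal J(i)$ and evaluated at $X_{is}$. They are reset to equal weights if the fit is not unique or some $|a_{ij}|$ exceeds $\Lambda/M$.

Here $\Lambda\ge1$ is a sufficiently large constant depending only on $(K,q,\beta)$. The two choices coincide when $\beta\le1$. If there are fewer than $M$ survivors, each receives weight $1/M$.

Put $\hat Y_{iu}=Y_{iu}$ for $u<t_i^*$. Starting from the last adopters, define
$$\hat Y_{iu}=Y_{i,s-1}+\sum_ja_{ij}(\hat Y_{ju}-Y_{j,s-1}),\qquad u\ge s=t_i^*.\tag{2}$$
The relay matching estimator is
$$\hat\tau=\frac1{n\hat\pi}\sum_i\lambda_{t_i^*}'(Y_i-\hat Y_i),\qquad\hat\pi=\frac1n\sum_i\ell_i.$$
Thus a unit's estimated effect is its matched difference-in-differences plus the weighted estimated effects of its matches. With one treated cohort and equal weights, this is the pairwise estimator of Liu and Vazquez-Bare with base period $s-1$.

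The role usually played by the number of times a unit is matched is now played by its *inflows* $A_{js}$ and its *load* $W_j$:
$$A_{js}=\sum_{i:\,t_i^*=s}a_{ij}W_i,\qquad W_j=\lambda_{t_j^*}+\sum_{s<t_j^*}A_{js}.\tag{3}$$
An adopter passes on its own weight and everything it has received.

**Proposition 1.** For a unit adopting at $s$, let $b_i=\sum_ja_{ij}\mu_s(X_{js})-\mu_s(X_{is})$. Then
$$\hat\tau-\tau^X=\frac1{n\hat\pi}\sum_jU_j+B,\qquad U_j=g_j-\sum_sA_{js}'\varepsilon_{js},\qquad B=-\frac1{n\hat\pi}\sum_{i:\,t_i^*\le T}W_i'b_i.$$

We call $B$ the matching bias. Both terms involve chains of every length, so the main task is to show that loads do not concentrate on a few units as $T$ grows.

## 4 Asymptotic Distribution and Inference

**Assumption 5 (Regularity).**

1. $\mathbb E[(Y_{iu}-Y_{it})^4\mid\mathcal H_{iT}]\le K$ for all $t,u$.
2. Each $\mu_{su}$ has $\beta$-Hölder norm at most $K$ on $[0,1]^{q_s}$. The norm includes the suprema of the function and of its derivatives of order below $\beta$.
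3. $\pi\ge1/K$ and $\mathbb E\big[\mathbb V[\lambda_{t_i^*}'Y_i\mid\mathcal H_{iT},(Y_{it})_{t<t_i^*}]\big]\ge1/K$.

The following condition is used only to exploit smoothness beyond Lipschitz continuity.

**Assumption 6 (Densities).** For each $s$, the law of $X_{is}$ among survivors of $s$ has a density that lies between $1/K$ and $K$ on a convex set and vanishes elsewhere.

In Theorems 1 and 2, $T$, $\lambda$ and the distribution of the data may change arbitrarily with $n$, as long as $(K,q,\beta)$ stay fixed. The conclusions are therefore uniform over all such designs.

**Theorem 1.** Suppose Assumptions 1–5 hold and $1\le M=o(\sqrt n)$. Let $V_n=\mathbb E[U_1^2]/\pi^2$.

(a) For either choice of weights, $V_n$ is bounded away from zero and infinity, and
$$\sqrt{n/V_n}\,(\hat\tau-\tau-B)\to_{\mathcal D}\mathcal N(0,1).$$

(b) For either choice of weights, $B=O_{\mathbb P}\big((M/n)^{\min\{\gamma/q,\,3/4\}}\big)$ with $\gamma=\min\{\beta,1\}$.

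(c) For polynomial weights, if Assumption 6 holds and $M/\log n\to\infty$, the bound in (b) holds with $\gamma=\beta$. Moreover, with probability tending to one, no unit's weights are reset.

Parts (a) and (b) place no condition on the distribution or persistence of the matching variables. They may be discrete, constant over time, redrawn every period, or anything in between. Serial correlation in outcomes is unrestricted.

The reason $T$ does not matter is geometric. A unit can be among the $M$ nearest neighbors of only $O(M)$ others, and each of those adopts at $s$ with probability at most $\bar h_s$. Period $s$ therefore multiplies each moment of the loads by at most $1+C\bar h_s$. Assumption 4 bounds the product of these factors.

**Remark 2 (The smoothness threshold).** When $T=2$, the problem contains that of estimating the mean of an outcome missing at random. Suppose the propensity score and the regression have Hölder exponents $\alpha$ and $\beta$, with $\alpha+\beta<q/2$. Robins et al. (2009) show that the minimax rate is then no faster than $n^{-2(\alpha+\beta)/(2\alpha+2\beta+q)}$. We impose no smoothness on adoption probabilities, so for large $K$ no estimator is uniformly root-$n$ consistent when $\beta<q/2$.

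### 4.1 Variance Estimation

A standard error requires only a second run of the same algorithm. Apply (2) with equal weights and $M'$ matches, where $M'\to\infty$ and $M'/n\to0$. For $u\ge t_i^*$, let $\hat\mu_{iu}$ be the resulting $\hat Y_{iu}-Y_{i,t_i^*-1}$, truncated to $[-K,K]$. Put $\check Y_{iu}=Y_{i,t_i^*-1}+\hat\mu_{iu}$ for $u\ge t_i^*$ and $\check Y_{iu}=Y_{iu}$ otherwise. With the original weights and loads, define
$$\hat U_j=\lambda_{t_j^*}'(Y_j-\check Y_j)-\hat\tau\ell_j-\sum_{i:\,j\in\mathcal J(i)}a_{ij}\sum_{u\ge t_i^*}W_{iu}\big(\check Y_{ju}-Y_{j,t_i^*-1}-\hat\mu_{iu}\big),\qquad
\hat V=\frac1{n\hat\pi^2}\sum_j\hat U_j^2.$$

**Theorem 2.** Under the conditions of Theorem 1(a), $\hat V/V_n\to_{\mathbb P}1$. The interval $\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ covers $\tau$ with probability tending to $1-\alpha$ in each of the following cases:

1. $q=1$, $\beta>1/2$, and weights are equal with any fixed $M$;
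2. $\beta>q/2$, Assumption 6 holds, and weights are polynomial with $M=\lceil\log^2n\rceil$.

### 4.2 Efficiency

We now fix $T$, $\lambda$ and the distribution. The population counterparts of loads and inflows are defined forward in $s$ by
$$w_{is}=\lambda_s+\sum_{t<s}\omega_t(X_{it}),\qquad
\omega_s(x)=\frac{\mathbb E[\mathbb 1(t_i^*=s)\,w_{is}\mid X_{is}=x,\ t_i^*\ge s]}{\mathbb P[t_i^*>s\mid X_{is}=x,\ t_i^*\ge s]}.\tag{4}$$
They are bounded by Assumption 4. Let $\psi_i=g_i-\sum_{s<t_i^*}\omega_s(X_{is})'\varepsilon_{is}$.

**Theorem 3.** Fix $T$, $\lambda$ and a distribution satisfying Assumptions 1–5 in which each $X_{is}$ has a Lebesgue density among survivors of $s$. If $M\to\infty$ and $M/n\to0$, then for either choice of weights
$$\sqrt n(\hat\tau-\tau-B)=\frac1{\pi\sqrt n}\sum_i\psi_i+o_{\mathbb P}(1).$$
If $X_{is}$ determines the whole history $L_{i2},\dots,L_{is}$ for every $s$, then $\psi_i/\pi$ is the efficient influence function for $\tau$ under sequential parallel trends.

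When case 2 of Theorem 2 also applies, $B$ is negligible and $\hat\tau$ itself is efficient.

## 5 Extension to Propensity Score Matching

We now drop Assumption 3, so that trends may depend on the entire history. The functions $\mu_s$ are still defined by (1), but $\tau^X$ may differ from $\tau$.

Consider weights of the form $\lambda_{su}=\kappa_s\nu_u$ for $u\ge s$, with $\kappa_s,\nu_u\ge0$ and $\nu_T>0$. These include cohort-specific, calendar-time and overall effects. Let $r_{is}=h_{is}/(1-h_{is})$ and define the scalar *relay score*
$$S_{is}=r_{is}\Big(\kappa_s+\sum_{t<s}S_{it}\Big).$$
When every $\kappa_s$ equals one, this is the increment of the inverse survival probability:
$$S_{is}=\prod_{t\le s}(1-h_{it})^{-1}-\prod_{t<s}(1-h_{it})^{-1}.$$

**Theorem 4.** Fix $T$, weights of this form, and a distribution satisfying Assumptions 1, 2 and 4.

(a) The bias of the relay estimand is
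$$\tau^X-\tau=\frac1\pi\sum_s\mathbb E\big[\mathbb 1(t_i^*>s)\,\{r_{is}w_{is}-\omega_s(X_{is})\}'m_{is}\big].$$

(b) Fix the law of covariates and adoption. Then $\tau^X=\tau$ for every bounded outcome process satisfying Assumptions 1 and 2 if and only if, for every $s$, $S_{is}$ is almost surely a function of $X_{is}$ among units at risk.

(c) Suppose that $q=1$, that Assumption 5 holds with $\beta=1$, and that for units at risk $X_{is}$ has a uniformly bounded conditional density given $\mathcal H_{i,s-1}$. Use equal weights with $M/\log n\to\infty$ and $M=o(n^{1/3})$. Then
$$\sqrt n(\hat\tau-\tau^X)=\frac1{\pi\sqrt n}\sum_i\psi_i+o_{\mathbb P}(1).$$
In particular, if $X_{is}$ is $S_{is}$ rescaled to $[0,1]$, then $\sqrt n(\hat\tau-\tau)\to_{\mathcal D}\mathcal N(0,\mathbb E[\psi_i^2]/\pi^2)$.

By part (b), relay matching on the current probability $h_{is}$ generally has the wrong estimand. It balances adopters against survivors, but ignores the unequal loads that adopters inherit from earlier cohorts. Matching on all past probabilities is sufficient, but its dimension grows with $s$. The relay score is the coarsest variable that works.

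## 6 Conclusion

Matching treated cohorts to one another gives valid difference-in-differences inference when adoption responds to an evolving state. Under Assumptions 1–6, the root-$n$ rate and the smoothness threshold for it are the same as with two periods, however many adoption dates there are.

Two limitations remain. Theorems 3 and 4 hold for fixed $T$. Theorem 4(c) also treats the score as known, as in a randomized rollout, and does not account for estimating it.

## Appendix A: Auxiliary Results

Constants $C,c>0$ may change from line to line. They depend only on $K,q,\beta,\Lambda$ and on the exponents and constants in the statement being proved. In results for a fixed distribution they may also depend on it.

We use four standard tools.

* **Stone's lemma** (Stone, 1977; Bickel and Breiman, 1983). In a finite subset of $\mathbb R^d$ without distance ties, a point is among the $Q$ nearest neighbors of at most $C_dQ$ other points.
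* **Efron–Stein** (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $G$ is a function of independent variables and $G_k$ does not depend on the $k$th, then $\mathbb V[G]\le\sum_k\mathbb E(G-G_k)^2$.
* **Burkholder** (Hall and Heyde, 1980, Theorem 2.10). Martingale differences satisfy $\mathbb E(\sum_t\Delta_t^2)^2\le C\,\mathbb E(\sum_t\Delta_t)^4$ with a universal $C$. This also holds conditionally on the initial $\sigma$-field.
* **McLeish** (1974, Theorem 2.3). If a martingale difference array has $\mathbb E\max_k\Delta_{nk}^2\to0$ and $\sum_k\Delta_{nk}^2\to_{\mathbb P}1$, its sum converges in distribution to $\mathcal N(0,1)$.

Markov's inequality applied to $e^{-\mathrm{Bin}(N,p)}$ gives
$$\mathbb P[\mathrm{Bin}(N,p)<Q]\le\min\{1,e^{Q-Np/2}\}\le e^{1-Np/(2Q)}.\tag{A1}$$

Let $\mathcal F_t=\bigvee_i\mathcal H_{it}$ and $\mathcal F_{t-}=\bigvee_i\mathcal H_{it-}$. For an integer $Q\ge1$, let $I^Q_{ijt}$ indicate that $i$ adopts at $t$, $j$ survives $t$, and fewer than $Q$ survivors are closer to $i$ than $j$ is. Define an operator on $\mathbb R^n$ by
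$$(N_t^Qy)_j=\frac1Q\sum_iy_iI^Q_{ijt}.$$
Let $d_i^Q$ be the distance from adopter $i$ to its $Q$th nearest survivor, or $\sqrt q$ if there is none.

Define $\bar W_{j1}=1$ and $\bar W_t=\bar W_{t-1}+\Lambda N_t^M\bar W_{t-1}$. A unit adopting at $t$ has $|a_{ij}|\le\Lambda I^M_{ijt}/M$, so induction in (3) gives
$$1+\sum_{s\le t}\|A_{js}\|_1\le\bar W_{jt},\qquad\|W_i\|_1\le\bar W_{i,t_i^*-1}\ \text{ for adopters}.\tag{A2}$$
Both $A_{jt}$ and $\bar W_t$ are $\mathcal F_t$-measurable. The following lemmas use only Assumptions 1 and 4, and $p\ge2$ is any integer.

**Lemma A1 (Moments of loads).** For nonnegative $\mathcal F_{t-}$-measurable vectors $x,y$,
$$\mathbb E\Big[\sum_jx_j^{p-1}(N_t^Qy)_j+\|N_t^Qy\|_p^p\ \Big|\ \mathcal F_{t-}\Big]\le C\bar h_t\big(\|x\|_p^p+\|y\|_p^p\big).$$
If $y_t\ge0$ is adapted and $y_t\le y_{t-1}+C_0N_t^Qy_{t-1}$ for $t>s$, then $\mathbb E[\|y_T\|_p^p\mid\mathcal F_s]\le C\|y_s\|_p^p$. In particular, $\mathbb E\bar W_{jT}^p\le C$.

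**Lemma A2 (Matching distances).** If $y_t\ge0$ is adapted and $\mathbb E\|y_t\|_4^4\le C_0n$ for all $t$, then for $\gamma>0$,
$$\frac1n\,\mathbb E\sum_{i:\,t_i^*\le T}y_{i,t_i^*-1}(d_i^Q)^\gamma\le C(Q/n)^{\min\{\gamma/q,\,3/4\}}.$$

A superscript $-k$ means that all matches and loads are recomputed without unit $k$. For $j\ne k$ let $z^k_{jt}=\sum_{s\le t}\|A_{js}-A_{js}^{-k}\|_1$, and let $z^k_{kt}=0$. Put
$$Z_{kt}=\sum_jz_{jt}^k,\qquad\bar Z_{jt}=\sum_kz_{jt}^k.$$

**Lemma A3 (Deleting a unit).** We have $\mathbb EZ_{kT}^p\le CM^p$ and $\mathbb E\bar Z_{jT}^p\le CM^p$. For equal weights, $\mathbb EZ_{kT}^p\le C$.

**Lemma A4 (Law of large numbers).** Let $\xi_{j0}$ and $\xi_{jsu}$ be functions of unit $j$'s data, the same functions for every $j$, with values in a Euclidean space of any dimension. Suppose $\mathbb E\|\xi_{j0}\|^4\le C_0$ and $\mathbb E[\|\xi_{jsu}\|^4\mid\mathcal H_{js}]\le C_0$. Put
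$$R_j=\Big\|\xi_{j0}-\sum_{s,u}A_{jsu}\xi_{jsu}\Big\|.$$
Then $\mathbb ER_j^3\le C$. If $M=o(\sqrt n)$, then $n^{-1}\sum_jR_j^2-\mathbb ER_1^2\to_{\mathbb P}0$.

**Lemma A5 (Limits of inflows).** Fix $T$, $\lambda$ and a distribution in which each $X_{is}$ has a Lebesgue density among survivors. If $M\to\infty$ and $M/n\to0$, then
$$\mathbb E\big[\mathbb 1(t_1^*>s)\,\|A_{1s}-\omega_s(X_{1s})\|_1^2\big]\to0.$$

## Appendix B: Proofs of Main Results

Whenever Assumption 5 holds, its first two parts give
$$\mathbb E[g_j^4\mid\mathcal F_T]\le C,\qquad\mathbb E[\varepsilon_{jsu}^4\mid\mathcal F_T]\le C.\tag{B1}$$

### Proof of Lemma 1

Use backward induction, and suppose the first claim holds for all $t>s$. Then $\mathbb E[\tilde Y_i-Y_i(0)\mid\mathcal H_{it}]=0$ on $\{t_i^*=t\}$ for those $t$. Also $\tilde Y_i=Y_i(0)$ for the never-treated. Hence, on $\{t_i^*>s\}$,
$$\mathbb E[\tilde Y_{iu}-Y_{i,s-1}\mid\mathcal H_{is}]=m_{isu}.$$
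By Assumption 3 and (1), $m_{isu}=\mu_{su}(X_{is})$ among survivors, and so among adopters by absolute continuity. This proves the first two claims. The third follows from $\mathbb E[\lambda_{t_i^*}'(\tilde Y_i-Y_i(0))]=0$. $\square$

### Proof of Proposition 1

Let $e_i=\hat Y_i-\tilde Y_i$, which vanishes in coordinates $u<t_i^*$. For a unit adopting at $s$, (1) and (2) give
$$e_i=\sum_ja_{ij}(e_j+\varepsilon_{js})+b_i.\tag{B2}$$
Multiply by $W_i'$ and sum over adopters. Since $\sum_ia_{ij}W_i=W_j-\lambda_{t_j^*}$, we obtain
$$\sum_i\lambda_{t_i^*}'e_i=\sum_{j,s}A_{js}'\varepsilon_{js}+\sum_iW_i'b_i.$$
Finally, $n\hat\pi(\hat\tau-\tau^X)=\sum_i(g_i-\lambda_{t_i^*}'e_i)$. $\square$

### Proof of Theorem 1

*Part (a).* Let $\mathcal H_{j0}$ be trivial and let $\mathcal H_{j,T+1}$ contain all of unit $j$'s data. For a function $\xi$ of these data, write
$$\partial_t\xi=\mathbb E[\xi\mid\mathcal H_{jt}]-\mathbb E[\xi\mid\mathcal H_{j,t-1}],\qquad1\le t\le T+1.$$
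By Lemma 1, $\partial_t\varepsilon_{js}=0$ for $t\le s$. Since $\mathbb Eg_j=0$,
$$U_j=\sum_{t=1}^{T+1}\Delta_{tj},\qquad\Delta_{tj}=\partial_tg_j-\sum_{s<t}A_{js}'\partial_t\varepsilon_{js}.$$
Order the pairs $(t,j)$ lexicographically and reveal $\mathcal H_{jt}$ at step $(t,j)$. The inflows in $\Delta_{tj}$ are $\mathcal F_{t-1}$-measurable, and units are independent. Thus $(\Delta_{tj})$ is a martingale difference array.

Apply Lemma A4 with $\xi_{j0}=(\partial_tg_j)_t$ and $\xi_{jsu}=(\partial_t\varepsilon_{jsu})_t$. Its moment conditions follow from Burkholder's inequality and (B1). Here $R_j^2=\sum_t\Delta_{tj}^2$ and $\mathbb ER_j^2=\mathbb EU_j^2$. Therefore $\mathbb EU_1^2\le C$,
$$\frac1n\sum_{t,j}\Delta_{tj}^2-\mathbb EU_1^2\to_{\mathbb P}0,\qquad
\frac1n\,\mathbb E\max_{t,j}\Delta_{tj}^2\le\frac1n\Big(\sum_j\mathbb ER_j^3\Big)^{2/3}\to0.$$

Given $\mathcal F_T$ and unit 1's pre-adoption outcomes, $U_1$ equals $\lambda_{t_1^*}'Y_1$ plus a constant. Assumption 5(3) then gives $\mathbb EU_1^2\ge1/K$. The claim follows from McLeish's theorem, Proposition 1 and $\hat\pi/\pi\to_{\mathbb P}1$.

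*Part (b).* If there are at least $M$ survivors, the weights of adopter $i$ sum to one and their absolute values sum to at most $\Lambda$. Hence $\|b_i\|_\infty\le C(d_i^M)^{\min\{\beta,1\}}$. This also holds with fewer survivors, because then $d_i^M=\sqrt q$. Apply (A2) and Lemma A2 with $y_t=\bar W_t$.

*Part (c).* With probability tending to one, more than $M$ units are never treated. Consider an adopter at $s$ with $X_{is}=x$. Condition on its data, on there being more than $M$ survivors, and on $\rho=d_i^{M+1}$. Its matches, listed in random order, are then independent draws from the survivors' density restricted to the ball $\mathcal B(x,\rho)$.

The convex support $\mathcal X$ lies in the unit cube and has volume at least $1/K$, so it contains a ball of radius $c$. The set $x+(\rho/\sqrt q)(\mathcal X-x)$ lies in $\mathcal X\cap\mathcal B(x,\rho)$. Thus the rescaled matches $\zeta_j=(X_{js}-x)/\rho$ have density at least $c$ on some ball of radius $c$ inside the unit ball.

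Let $\Phi$ be the vector of monomials of degree below $\beta$. A nonzero polynomial cannot vanish on a ball, so compactness gives $\mathbb E[\Phi(\zeta_j)\Phi(\zeta_j)']\succeq cI$. By Hoeffding's inequality, the sample matrix $\hat G$ satisfies $\hat G\succeq cI/2$ except with probability $Ce^{-cM}$. On that event,
$$|a_{ij}|=M^{-1}|\Phi(0)'\hat G^{-1}\Phi(\zeta_j)|\le\Lambda/M.$$

There are at most $n$ adopters, so with probability tending to one no weights are reset. The weights then reproduce polynomials of degree below $\beta$, and Taylor's theorem gives $\|b_i\|_\infty\le C(d_i^M)^\beta$. Apply Lemma A2 again. $\square$

### Proof of Theorem 2

Let $\gamma=\min\{\beta,1\}$ and $\delta_i=\check Y_i-\tilde Y_i$. We first show that
$$\frac1n\,\mathbb E\sum_{i,u}|W_{iu}||\delta_{iu}|\to0.\tag{B3}$$

Fix a unit $i$ adopting at $s$. In the run with $M'$ matches, give it a scalar load of one and give no other unit a load of its own. Let $c_{jt}$ be the resulting inflows, and let $y^i_k$ be the resulting load of unit $k$. Iterating (B2), the error of that run in coordinate $u$ is
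$$\sum_j\sum_{t\ge s}c_{jt}\varepsilon_{jtu}\tag{B4}$$
plus a term bounded in absolute value by $\bar b_i=C\sum_{k:\,t_k^*\le T}y_k^i(d_k^{M'})^\gamma$.

Terms of (B4) with different $j$ are orthogonal given $\mathcal F_s$. To see this, condition on $\mathcal F_t$ at the later of their two dates, and use independence across units and Lemma 1. The cumulative inflows $v_{jt}=\sum_{t'\le t}c_{jt'}$ satisfy $\|v_s\|_2^2\le1/M'$ and $v_t=v_{t-1}+N_t^{M'}v_{t-1}$ for $t>s$. By (B1), Minkowski's inequality and Lemma A1, the second moment of (B4) given $\mathcal F_s$ is at most
$$C\,\mathbb E[\|v_T\|_2^2\mid\mathcal F_s]\le C/M'.$$

Next, $\sum_iy_k^i$ is the load of $k$ when every unit starts with load one. Lemmas A1 and A2 therefore give $n^{-1}\mathbb E\sum_i\bar b_i\to0$. Truncation cannot increase the error and ensures $|\delta_{iu}|\le2K$. Since $W_i$ is $\mathcal F_s$-measurable on $\{t_i^*=s\}$, the left side of (B3) is at most
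$$\frac C{\sqrt{M'}}+\frac1n\,\mathbb E\sum_i\bar W_{iT}\min\{\bar b_i,2K\}.$$
This tends to zero by the Cauchy–Schwarz inequality.

Direct substitution gives $\hat U_j-U_j=-(\hat\tau-\tau)\ell_j+E_j$, where
$$E_j=-W_j'\delta_j+\sum_s\sum_{i:\,t_i^*=s}a_{ij}W_i'\{\delta_i+\mu_s(X_{is})-\mu_s(X_{js})\}.$$
By (B3) and Lemma A2, $n^{-1}\mathbb E\sum_j|E_j|\to0$. Also $|E_j|\le C\bar W_{jT}$, so
$$\frac1n\sum_jE_j^2\le\Big(\frac1n\sum_j|E_j|\Big)^{1/2}\Big(\frac Cn\sum_j\bar W_{jT}^3\Big)^{1/2}\to_{\mathbb P}0.$$
Theorem 1 gives $\hat\tau-\tau\to_{\mathbb P}0$. Lemma A4 with $\xi_{j0}=g_j$ and $\xi_{jsu}=\varepsilon_{jsu}$ gives $n^{-1}\sum_jU_j^2-\mathbb EU_1^2\to_{\mathbb P}0$. Hence $\hat V/V_n\to_{\mathbb P}1$. In the two listed cases, $\sqrt nB\to_{\mathbb P}0$ by parts (b) and (c) of Theorem 1, respectively. $\square$

### Proof of Theorem 3

For each $s$, the variables $\{A_{js}-\omega_s(X_{js})\}'\varepsilon_{js}$ are independent and centered given $\mathcal F_s$. By (B1) and Lemma A5, their sum has variance $o(n)$. Proposition 1 gives the expansion.

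Now let $X_{is}$ determine the history. Assumption 2 then places no restriction on the observed distribution, since it holds with $Y_i(0)=\tilde Y_i$. It therefore suffices to compute the derivative of $\tau$ along $d\mathbb P_\eta=(1+\eta\chi)\,d\mathbb P$, for any bounded function $\chi$ of the observed data with mean zero.

Backward induction in (1) gives $\mu_s^\eta-\mu_s=O(\eta)$ uniformly. Keep $\omega_s$ and $w_{is}$ at their values under $\mathbb P$. The variable $g_i^\eta-\sum_s\omega_s(X_{is})'\varepsilon_{is}^\eta$ has mean zero under $\mathbb P_\eta$, and it equals
$$\psi_i-(\tau_\eta-\tau)\ell_i-\sum_s\{\mathbb 1(t_i^*=s)w_{is}-\mathbb 1(t_i^*>s)\omega_s(X_{is})\}'(\mu_s^\eta-\mu_s)(X_{is}).$$
By (4), the last sum has mean zero under $\mathbb P$, so its mean under $\mathbb P_\eta$ is $O(\eta^2)$. Since $\mathbb E\psi_i=0$,
$$\tau_\eta-\tau=\eta\,\mathbb E[\psi_i\chi]/\pi+O(\eta^2).$$
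Such $\chi$ are dense among square-integrable functions with mean zero, so $\psi_i/\pi$ is the efficient influence function. $\square$

### Proof of Theorem 4

*Part (a).* We suppress the index $i$ in parts (a) and (b). Put $\delta_s=m_s-\mu_s(X_s)$ and $\delta_\infty=0$. On $\{t^*=t\}$, Assumption 2 gives $\mathbb E[Y(0)-\tilde Y\mid\mathcal H_t]=\delta_t$. Hence
$$\pi(\tau^X-\tau)=\mathbb E[\lambda_{t^*}'\delta_{t^*}].$$
By (1) and Assumption 2, for each $s$,
$$0=\mathbb E[\omega_s(X_s)'\varepsilon_s]=\mathbb E[\mathbb 1(t^*>s)\,\omega_s(X_s)'(\delta_s-\delta_{t^*})].$$
Subtracting these identities from the previous one yields
$$\pi(\tau^X-\tau)=\sum_s\mathbb E\big[\{\mathbb 1(t^*=s)w_s-\mathbb 1(t^*>s)\omega_s(X_s)\}'\delta_s\big].$$
The contribution of $\mu_s(X_s)$ vanishes by (4). Conditioning on $\mathcal H_{s-}$ lets us replace $\mathbb 1(t^*=s)$ by $r_s\mathbb 1(t^*>s)$, which proves (a).

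*Part (b).* By induction in (4), the coordinates $u\ge s$ of $w_s$ and $\omega_s$ are $\nu_u$ times the scalars
$$\bar w_s=\kappa_s+\sum_{t<s}\bar\omega_t,\qquad\bar\omega_s=\mathbb E[r_s\bar w_s\mid X_s,\ t^*>s].$$
Suppose $S_t$ is a function of $X_t$ for every $t<s$. Then $\bar\omega_t=S_t$ for those $t$, their terms in (a) vanish, and the term for $s$ is
$$\mathbb E[\mathbb 1(t^*>s)\,\phi_s\,\nu'm_s],\qquad\phi_s=S_s-\mathbb E[S_s\mid X_s,\ t^*>s].$$
This proves sufficiency.

For necessity, let $s$ be the first period in which the condition fails. Because $h_s<1$, we have $\mathbb E[\mathbb 1(t^*>s)\phi_s^2]>0$. For $t<s$ define recursively $\phi_t=\mathbb E[\phi_{t+1}\mid\mathcal H_{t-},\ t^*>t]$, and set
$$Y_u=Y_u(0)=\mathbb 1(u\ge s)\,\phi_{\min\{s,t^*\}}.$$
This bounded process satisfies Assumption 2, with $m_{tu}=\mathbb 1(u\ge s)\phi_t$ for $t\le s$ and $m_{tu}=0$ for $t>s$. Part (a) gives
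$$\pi(\tau^X-\tau)=\mathbb E[\mathbb 1(t^*>s)\phi_s^2]\sum_{u\ge s}\nu_u>0.$$

*Part (c).* The proof of Theorem 1(b) does not use Assumption 3, so $B=O_{\mathbb P}((M/n)^{3/4})=o_{\mathbb P}(n^{-1/2})$. By Proposition 1, it remains to show for each $s$ that
$$\sum_j\{A_{js}-\omega_s(X_{js})\}'\varepsilon_{js}=o_{\mathbb P}(\sqrt n).\tag{B5}$$
The difficulty is that $\varepsilon_{js}$ is now centered only given $X_{js}$ and survival, while $A_{js}$ also depends on the past of unit $j$.

For a set $J$ of survivors of $s$, define
$$A_j^J=\sum_{i:\,t_i^*=s}a_{ij}W_i^{-J}.$$
Here the loads are computed without the units in $J$, but the period-$s$ weights use the full sample. Thus $A_j^J$ depends on a unit $k\in J$ only through $X_{ks}$ and $\upsilon_k$.

*Step 1: replacing $A_{js}$ by $A_j^{\{j\}}$.* By (B1), the expected absolute change in (B5) is at most
$$C\,\mathbb E\sum_{i:\,t_i^*=s}\sum_jz_{i,s-1}^j\,a_{ij}.$$
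Condition on $\mathcal F_{s-1}$ and on the period-$s$ covariates and decisions of all units other than $j$. By the bounded conditional density, the probability that $j\in\mathcal J(i)$ is at most $C$ times the distance from $i$ to its $M$th nearest survivor other than $j$. That distance is at most $d_i^{M+1}$. By Lemmas A2 and A3, the display is therefore at most
$$\frac CM\,\mathbb E\sum_{i:\,t_i^*=s}\bar Z_{i,s-1}\,d_i^{M+1}\le Cn(M/n)^{3/4}=o(\sqrt n).$$

*Step 2: the second moment.* Let $F_j=\{A_j^{\{j\}}-\omega_s(X_{js})\}'\varepsilon_{js}$ for survivors and $F_j=0$ otherwise. Since $\|A_j^{\{j\}}-A_{js}\|_1\le Z_{jT}/M$, Lemmas A3 and A5 give $\mathbb EF_j^2\to0$.

For distinct survivors $j,k$, put $D_{jk}=A_j^{\{j\}}-A_j^{\{j,k\}}$, and put $D_{jk}=0$ otherwise. On the event that both survive, write
$$F_j=\{A_j^{\{j,k\}}-\omega_s(X_{js})\}'\varepsilon_{js}+D_{jk}'\varepsilon_{js},$$
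and split $F_k$ in the same way.

The first part of $F_j$ times $F_k$ has mean zero. Indeed, given $X_{ks}$, $\upsilon_k$, the survival of $k$ and all other units, this product is a linear function of $\varepsilon_{ks}$. The same argument for unit $j$ applies to the second part of $F_j$ times the first part of $F_k$. By (B1) and symmetry,
$$|\mathbb EF_jF_k|=|\mathbb E[(D_{jk}'\varepsilon_{js})(D_{kj}'\varepsilon_{ks})]|\le C\,\mathbb E\|D_{jk}\|_1^2.$$

Let $z_i$ denote $z_{i,s-1}^k$ computed in the sample without $j$, and let $Z=\sum_iz_i$. Since $a_{ij}\le1/M$,
$$\|D_{jk}\|_1^2\le\frac ZM\sum_{i:\,t_i^*=s}z_ia_{ij}.$$
Let $p_i$ be the probability that $j\in\mathcal J(i)$, given the sample without $j$. If $p_i>x$, then the ball around $X_{is}$ in which a new unit falls and survives with probability $x$ contains fewer than $M$ other survivors. By (A1), $\mathbb P[\max_ip_i>x]\le ne^{M-(n-2)x/2}$. Since $M/\log n\to\infty$, this gives $\mathbb E\max_ip_i^2\le C(M/n)^2$. By Lemma A3 for equal weights,
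$$\mathbb E\|D_{jk}\|_1^2\le M^{-2}\,\mathbb E\big[Z^2\max_ip_i\big]\le\frac C{Mn}.$$
Therefore $\mathbb E(\sum_jF_j)^2\le o(n)+Cn/M=o(n)$, which proves (B5). The last assertion follows from part (b) and the central limit theorem. $\square$

## Appendix C: Proofs of Auxiliary Results

### Proof of Lemma A1

Condition on $\mathcal F_{t-}$. Units at risk then decide independently. Each adopts with probability at most $\bar h_t$ and survives with probability at least $1/(1+K)$.

For distinct units at risk, let $l_{ij}=\lceil\mathrm{rank}_i(j)/Q\rceil$, where the rank is by proximity to $i$ among the other units at risk. For each $i$, at most $Q$ units $j$ have $l_{ij}=l$. For each $j$, at most $ClQ$ units $i$ have $l_{ij}\le l$. The latter is Stone's lemma, because our tie-breaking rule agrees with Euclidean distance between the points $(X_{it},\epsilon\upsilon_i)$ for small $\epsilon>0$.

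If $I^Q_{ijt}=1$, then $i$ adopts and fewer than $Q$ of its $(l_{ij}-1)Q$ nearest neighbors survive. By (A1),
$$\mathbb E[I^Q_{ijt}\mid\mathcal F_{t-}]\le C\bar h_te^{-cl_{ij}}.$$
The matrix with entries $Q^{-1}\mathbb E[I^Q_{ijt}\mid\mathcal F_{t-}]$ thus has row and column sums at most $C\bar h_t$. The inequality $x_j^{p-1}y_i\le x_j^p+y_i^p$ bounds the first term in the lemma.

For the second term, Hölder's inequality gives
$$(N_t^Qy)_j^p\le\Big(\frac1Q\sum_il_{ij}^{-3}\Big)^{p-1}\frac1Q\sum_il_{ij}^{3(p-1)}y_i^pI^Q_{ijt}.$$
The first factor is at most $(C\sum_ll^{-2})^{p-1}$. Taking conditional expectations and summing over $j$ gives at most $C\bar h_t\|y\|_p^p\sum_ll^{3(p-1)}e^{-cl}$.

For $a,b\ge0$ we have
$$(a+b)^p\le a^p+C(a^{p-1}b+b^p).\tag{C1}$$
It follows that $\mathbb E[\|y_t\|_p^p\mid\mathcal F_{t-}]\le(1+C\bar h_t)\|y_{t-1}\|_p^p$. Iterate and use $\sum_t\bar h_t\le K$. The bound for $\bar W_{jT}$ follows by exchangeability. $\square$

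### Proof of Lemma A2

Pad the matching variables with zeros so that they lie in $[0,1]^q$. Condition on $\mathcal F_{t-}$. For a unit at risk, let $\rho_i(k)$ be the distance to its $k$th nearest unit at risk, or $\sqrt q$ if there is none.

No point belongs to more than $k$ of the open balls $\mathcal B(X_{it},\rho_i(k)/2)$. Otherwise, the center of the largest such ball would have $k$ other units at distance less than its $\rho_i(k)$. Comparing volumes gives $\sum_i\rho_i(k)^q\le Ck$. By Jensen's inequality if $4\gamma/3\le q$, and by boundedness otherwise,
$$\Big(\frac1n\sum_i\rho_i(k)^{4\gamma/3}\Big)^{3/4}\le C(k/n)^{\min\{\gamma/q,\,3/4\}}.\tag{C2}$$

Let $l_i$ be the least $l$ such that $i$ either has $Q$ survivors among its $lQ$ nearest neighbors or has fewer than $lQ$ neighbors. Then $d_i^Q\le\rho_i(l_iQ)$. The variable $l_i$ is independent of unit $i$'s own decision, and (A1) gives $\mathbb P[l_i\ge l\mid\mathcal F_{t-}]\le Ce^{-cl}$. Therefore
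$$\mathbb E[\mathbb 1(t_i^*=t)(d_i^Q)^\gamma\mid\mathcal F_{t-}]\le C\bar h_t\sum_le^{-cl}\rho_i(lQ)^\gamma.$$
Multiply by $y_{i,t-1}/n$ and sum over $i$. Apply Hölder's inequality with exponents $4$ and $4/3$, and then (C2). Summing over $l$ and $t$ proves the claim. $\square$

### Proof of Lemma A3

For $j\ne k$, (3) and (A2) give
$$z_{jt}^k-z_{j,t-1}^k\le\sum_{i\ne k:\,t_i^*=t}\Big(z_{i,t-1}^k|a_{ij}^{-k}|+\bar W_{i,t-1}|a_{ij}-a_{ij}^{-k}|\Big)+\mathbb 1(t_k^*=t)\bar W_{k,t-1}|a_{kj}|.\tag{C3}$$
The weights of adopter $i$ change only if $k\in\mathcal J(i)$. In that case $\sum_{j\ne k}|a_{ij}-a_{ij}^{-k}|\le2\Lambda\theta/M$, where $\theta=M$ in general and $\theta=1$ for equal weights. Summing (C3) over $j$,
$$Z_{kt}-Z_{k,t-1}\le\Lambda\sum_{i:\,t_i^*=t}z_{i,t-1}^k+2\Lambda\theta(N_t^M\bar W_{t-1})_k+\Lambda\mathbb 1(t_k^*=t)\bar W_{k,t-1}.$$

The first term is at most $\Lambda Z_{k,t-1}$ and has conditional mean at most $\Lambda\bar h_tZ_{k,t-1}$. The second is controlled by Lemma A1 with $x=Z_{t-1}/\theta$ and $y=\bar W_{t-1}$. The third is nonzero with conditional probability at most $\bar h_t$. By (C1),
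$$\mathbb E\|Z_t/\theta\|_p^p\le(1+C\bar h_t)\,\mathbb E\|Z_{t-1}/\theta\|_p^p+C\bar h_t\,\mathbb E\|\bar W_{t-1}\|_p^p.$$
Iteration and exchangeability give $\mathbb EZ_{kT}^p\le C\theta^p$.

For $\bar Z$, note that $|a_{ij}|$ and $|a_{ij}^{-k}|$ are both at most $\Lambda I_{ijt}^{M+1}/M$, and that $\mathcal J(i)$ has at most $M$ elements. Summing (C3) over $k$ shows that $y_t=\bar Z_t/M+\bar W_t$ satisfies
$$y_t\le y_{t-1}+CN_t^{M+1}y_{t-1}.$$
Lemma A1 and exchangeability complete the proof. $\square$

### Proof of Lemma A4

Let $c_{jsu}\ge0$ be $\mathcal F_s$-measurable, with total $\bar c=\sum c_{jsu}$. Conditioning each term on $\mathcal F_s$ gives $\mathbb E\sum c_{jsu}\|\xi_{jsu}\|^4\le C\,\mathbb E\bar c$. Two applications of Hölder's inequality yield
$$\mathbb E\Big(\sum c_{jsu}\|\xi_{jsu}\|\Big)^3\le\mathbb E\Big[\bar c^{\,9/4}\Big(\sum c_{jsu}\|\xi_{jsu}\|^4\Big)^{3/4}\Big]\le C(\mathbb E\bar c^{\,9})^{1/4}(\mathbb E\bar c)^{3/4}.$$
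Taking $c_{jsu}=|A_{jsu}|$ for a single $j$ gives $\mathbb ER_j^3\le C$, by (A2) and Lemma A1. Taking $c_{jsu}=|A_{jsu}-A_{jsu}^{-k}|$ for all $j\ne k$ gives, by Lemma A3,
$$\mathbb E\Big(\sum_{j\ne k}|R_j-R_j^{-k}|\Big)^3\le CM^3.$$

For $b\ge1$, let $G=n^{-1}\sum_j\min\{R_j,b\}^2$ and $G_k=n^{-1}\sum_{j\ne k}\min\{R_j^{-k},b\}^2$. Then
$$n|G-G_k|\le b^2+2b\sum_{j\ne k}|R_j-R_j^{-k}|.$$
The Efron–Stein inequality gives $\mathbb V[G]\le Cb^4M^2/n$. Truncation changes $n^{-1}\sum_jR_j^2$ by at most $\mathbb ER_1^3/b$ in mean. Let $n\to\infty$ and then $b\to\infty$. $\square$

### Proof of Lemma A5

By Lemma A1 it suffices to prove convergence in probability. We use induction on $s$. The claim is trivial if $\mathbb P[t_i^*=s]=0$, so assume otherwise. Write $d=q_s$, and let $f$ be the density of the measure $\mathbb P[X_{is}\in\cdot\,,\ t_i^*>s]$. Let $a_1(x)$ be the weight that an adopter at $x$ would give to unit 1.

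*Step 1: reduction to an integral.* The induction hypothesis gives $\mathbb E[\mathbb 1(t_1^*=s)\|W_1-w_{1s}\|_1]\to0$. By exchangeability and $\sum_j|a_{ij}|\le\Lambda$, the difference between $A_{1s}$ and
$$A^\circ=\sum_{i:\,t_i^*=s}a_1(X_{is})\,w_{is}$$
tends to zero in mean.

Condition on the set of survivors and their data. The remaining $n'$ units are independent and identically distributed. By (4), the conditional mean of $A^\circ$ is
$$\frac{n'}{\mathbb P[t_i^*\le s]}\int a_1(x)\,\omega_s(x)f(x)\,dx,$$
and the factor in front is $n(1+o_{\mathbb P}(1))$. The expected conditional variance of each coordinate is at most $Cn^{-1}\mathbb E\sum_{i,j}a_{ij}^2\le C/M$. It remains to show that $n\int a_1\omega_sf\to_{\mathbb P}\omega_s(y)$, given that unit 1 survives with $X_{1s}=y$.

*Step 2: the local limit.* We may take $y$ to be a Lebesgue point of both $f$ and $\omega_sf$, with $f(y)>0$. Let $v$ be the volume of the unit ball, and define $\rho$ by $nvf(y)\rho^d=M$. Then
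$$n\int a_1\omega_sf=\frac1{vf(y)}\int Ma_1(y+\rho z)\,(\omega_sf)(y+\rho z)\,dz.\tag{C4}$$

Give mass $1/M$ to each rescaled survivor $(X_{js}-y)/\rho$. By Chebyshev's inequality, the integral of any bounded, compactly supported function against this measure converges in probability to its Lebesgue integral divided by $v$. For fixed $z$, the rescaled distance from $z$ to its $M$th neighbor therefore tends to one. The Gram matrix of the monomials $\Phi$, centered at $z$, tends to their Gram matrix $G_0$ under the uniform law on the unit ball. Hence, for $\|z\|\ne1$,
$$Ma_1(y+\rho z)\to_{\mathbb P}\mathcal K(-z)\,\mathbb 1(\|z\|<1).$$
Here $\mathcal K=1$ for equal weights, and $\mathcal K=\Phi(0)'G_0^{-1}\Phi$ for polynomial weights, where we take $\Lambda$ larger than the supremum of $|\mathcal K|$ on the unit ball. In both cases $\mathcal K$ averages to one over that ball.

We have $|Ma_1|\le\Lambda$, and $(\omega_sf)(y+\rho z)\to(\omega_sf)(y)$ locally in $L^1(dz)$. So for any $R>1$, the part of (C4) over $\|z\|\le R$ converges in probability to $\omega_s(y)$.

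*Step 3: the tail.* Constants may now depend on $y$. The Lebesgue point property gives $\int_{\mathcal B(y,r)}f\le Cr^d$ for all $r>0$. It also gives
$$\int_{\mathcal B(x,\|x-y\|)}f\ge c\|x-y\|^d$$
for $x$ near $y$. This extends to all $x$ in the cube, because each such ball contains a smaller one of the same form.

If $a_1(x)\ne0$, this ball contains fewer than $M$ other survivors. By (A1), $\mathbb E|Ma_1(y+\rho z)|\le Ce^{-c\|z\|^d}$ whenever $y+\rho z$ lies in the cube. The part of (C4) over $\|z\|>R$ thus has expected norm at most $C\sum_{k\ge\lfloor R\rfloor}(k+1)^de^{-ck^d}$. This tends to zero as $R\to\infty$, uniformly in $n$. $\square$
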